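# A Sharp Load Threshold for Anytime Fairness in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial bandit algorithm is *anytime fair* if every arm $i$ has at least $\lfloor r_it\rfloor$ pulls after every round $t$. We study when this can be guaranteed on general action sets, in terms of the *load* $\eta$, the fraction of time that the quotas need on average. For actions of size at most $K$, we prove a phase transition at $\eta=(1+o(1))/\ln K$, independent of the number of arms. Below it, any learner that is fair in expectation can be made anytime fair from the first round, for any rewards and feedback, at an additive cost of order $\sqrt T$. Just above it, a fair schedule may not exist, deciding whether one exists is PSPACE-complete, and the minimax regret on the schedulable instances is linear. Matroids have no such transition: they allow exact fairness and near-optimal regret up to load 1. Paths and assignments allow exact fairness up to load $1/2$, but exhibit all three obstructions at load 1.

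## KEYWORDS

Combinatorial Bandits; Anytime Fairness; Scheduling; Matroids

## 1 INTRODUCTION

In a stochastic Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly selects a feasible set of arms and receives a random reward. When the arms are workers, advertisers or network links, each may be promised a minimum share of the rounds. An anytime guarantee makes the promise hold whenever the process stops.

Patil et al. [12] obtained this guarantee with one pull per round. Pokhriyal et al. [13] treated the selection of any $K$ out of $N$ arms. Their framework needs load below $1/2$, becomes fair after an initial interval, and competes with a $1-\eta$ fraction of the unconstrained optimum. They leave constrained action sets open, naming matroids, paths and spanning trees.

Their framework rests on a scheduling fact: for $K$-subsets, the number of rounds needed for fairness is essentially its fractional value. We ask how much load a general action set can carry under anytime fairness, and what happens to learning beyond that load. Our contributions are as follows.

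1. **A sharp threshold.** For actions of size at most $K$, the critical load is $1/(\ln K\pm O(\ln\ln K))$. Below it, a deterministic rule using one linear optimization per round is anytime fair, and it combines with any learner (Theorem 1(a)).
2. **Intractability and unlearnability.** Within the same window, schedulability becomes PSPACE-complete, and the minimax regret rises from $\tilde O(\sqrt T)$ to $\Omega(T)$ (Theorem 1(b)).
3. **Matroids and spanning trees.** For every load $\eta\le1$, we achieve anytime fairness with semi-bandit regret $\tilde O(\sqrt{KNT}+N^2)$ against the best fair policy (Theorem 2).
4. **Paths and assignments.** Load $1/2$ is always schedulable, and some constant load below 1 is not. Both hardness results hold at load 1 (Theorem 3).

## 2 RELATED WORK

### 2.1 Fairness in Combinatorial Bandits

Li et al. [8], Xu et al. [18] and Liu et al. [9] impose quotas asymptotically, at the horizon, or in expectation. Learners with small quota violation are the input to our framework. The round-by-round guarantees of [12, 13] concern cardinality constraints. Our regret calculation for matroids uses standard semi-bandit confidence bounds [7].

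### 2.2 Perpetual Scheduling

Baruah et al. [2] constructed proportionate-fair schedules for cardinality constraints. Mendoza-Cadena et al. [11] proved that such schedules exist for all matroids, and we use their theorem. Arndt et al. [1] achieve constant error in polynomial time. These schedules do not adapt to rewards. For matchings, exact periodic scheduling can fail at full load [4].

The results closest to our threshold are the waiting-time bounds of [5, 11]. They imply schedulability at load of order $1/\log N$. The paper [11] also gives a greedy potential algorithm and an $\Omega(\log N)$ waiting-time lower bound. Our potential removes the dependence on $N$ and attains the optimal leading constant.

The quantity $\ln K$ is familiar from one-shot set cover [10, 17], and Lemma 6 adapts the usual random gap instance. Our setting has infinitely many interacting deadlines, and surplus pulls carry over between them. To our knowledge, the sharp threshold, the PSPACE-completeness and the linear regret bound are new.

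## 3 PROBLEM FORMULATION

The arms are $[N]$. The action set $\mathcal A$ consists of subsets of size at most $K$, and every arm belongs to some action. Playing $S$ gives a reward in $[0,F]$ with unknown mean $f(S)$. The reward and any other feedback are drawn afresh from a law depending only on $S$. The horizon $T$ is unknown.

### 3.1 Fairness Requirement

Let $r\in[0,1]^N$ be a rational quota vector, and let $n_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$.

**Definition 1.** An infinite sequence of actions is *anytime fair* if $n_i(t)\ge\lfloor r_it\rfloor$ for all $i$ and $t$. An instance $(\mathcal A,r)$ is *schedulable* if such a sequence exists. An algorithm is anytime fair if it always produces one.

**Definition 2.** The *load* of an instance is
$$\eta=\min\Big\{\sum_S\lambda_S:\ \lambda\ge0,\ \sum_S\lambda_S\mathbf 1_S\ge r\Big\}.$$
The *capacity* of a class of action sets is the supremum of the loads up to which all its instances are schedulable.

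Schedulability implies $\eta\le1$. For $K$-subsets, $\eta=\max(\sum_ir_i/K,\max_ir_i)$, as in [13]. If $q$ is a common denominator of the quotas, then any $q$ fair initial rounds can be repeated forever.

### 3.2 Regret

Let $\mathrm{OPT}_r$ be the largest mean reward of a distribution on $\mathcal A$ whose arm marginals are at least $r$. The *$\beta$-regret* is
$$\mathcal R(T)=\beta T\,\mathrm{OPT}_r-\mathbb E\sum_{t\le T}f(S_t),$$
and "regret" means $\beta=1$. Since $\mathrm{OPT}_r\ge(1-\eta)\max_Sf(S)$, this benchmark dominates that of [13].

When $\eta<1$, it also dominates every anytime-fair schedule up to a constant. Put $s=N/(1-\eta)$. Append to $T$ fair rounds one action containing each arm, and then $s$ times an optimal $\lambda$. The result has mass $T+s$ and covers $(T+s)r$. So those $T$ rounds have mean reward at most $(T+s)\mathrm{OPT}_r$.

## 4 SHIELD: A FRAMEWORK FOR GENERAL ACTION SETS

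The framework takes a learner `Learn` and a *reference schedule* that is anytime fair for the inflated quotas $(1+\varepsilon)r$. Each reference round meets the quotas for $1+\varepsilon$ rounds. The time saved pays for *repair rounds*, which correct the learner's shortfalls.

If $n_i^{\rm L}$ denotes the counts of `Learn` running alone, its *violation* is
$$V(T)=\mathbb E\sum_i\max_{0\le\ell\le T}\big(r_i\ell-n_i^{\rm L}(\ell)\big).$$
Call `Learn` *fair in expectation* if its conditional marginals are at least $r$ in every round. For such a learner, Doob's $L^2$ inequality and Cauchy–Schwarz give
$$V(T)\le\sum_i2\sqrt{\mathbb E\,n_i^{\rm L}(T)}\le2\sqrt{KNT}.\tag{1}$$

## 5 THE ALGORITHMS

The first algorithm produces reference schedules. It weights each arm by a function of the time remaining until its next deadline.

**Algorithm 1: `Barrier`$(r,c)$**, for $0<c<1/2$.

1. Ignore arms with $r_i=0$. Set $\zeta=\ln(1+K/c)$, $z_i=\zeta r_i$, and
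$$v_i(D)=(1+c/z_i)(1-z_i)^{-D}-c/z_i.$$
2. In round $t$, play an action $S$ maximizing
$$\sum_{i\in S}1\Big/v_i\Big(\frac{n_i(t-1)+1}{r_i}-t\Big).$$

**Algorithm 2: `Shield`.** Let $a$ count reference rounds, $\ell$ count learner rounds, and $m_i$ count pulls of arm $i$ in learner and repair rounds. All start at zero. In round $t$:

1. If $t>(1+\varepsilon)a+(\ell-1)^+$, play the next reference action.
2. Otherwise, if $m_i<r_i\ell$ for some $i$, play a repair action containing $i$.
3. Otherwise, play the next action of `Learn` and pass it the feedback.

## 6 THEORETICAL ANALYSIS

**Theorem 1.** *The following hold for every sufficiently large $K$.*

*(a) Every instance with $\eta\le1/(\ln K+2\ln\ln K)$ is schedulable. For any learner, `Shield` with a `Barrier` reference schedule is anytime fair and has $\beta$-regret at most*
$$\mathcal R^{\texttt{Learn}}(T)+F(1+\ln K)\big(N+2+V(T)\big).$$
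*In particular, for every $\mathcal A$, regret $\tilde O(\sqrt T)$ is attainable uniformly over these quotas.*

*(b) Among instances with $\eta\le1/(\ln K-7\ln\ln K)$, some are unschedulable, and deciding schedulability is PSPACE-complete, with $\mathcal A$ listed explicitly and $r$ in binary. Moreover, there is a fixed $\mathcal A$ such that, for every $T$, some schedulable quotas in this range force every anytime-fair algorithm to lose $\Omega(T)$ against the best anytime-fair schedule. This holds with linear rewards, semi-bandit feedback and quotas of $O(\log T)$ bits.*

The proof uses six lemmas.

### 6.1 Below the Threshold

**Lemma 1.** *Given an anytime-fair schedule for $(1+\varepsilon)r$, `Shield` is anytime fair for $r$. Its $\beta$-regret exceeds that of `Learn` by at most $F(1+1/\varepsilon)(N+2+V(T))$.*

*Proof.* By induction, step 1 ensures that $t\le(1+\varepsilon)a+(\ell-1)^+$ after round $t$. Step 2 ensures that $m_i\ge r_i(\ell-1)^+$. Hence
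$$n_i(t)\ge\lfloor(1+\varepsilon)ar_i\rfloor+\lceil(\ell-1)^+r_i\rceil\ge\lfloor r_it\rfloor.$$

Let $R$ count repairs. Arm $i$ triggers a repair only when its previous repairs are fewer than $r_i\ell-n_i^{\rm L}(\ell)$. Thus $\mathbb ER\le N+V(T)$.

Just before a reference round, $a+\ell+R+1>(1+\varepsilon)a+\ell-1$, so $a<(R+2)/\varepsilon$. At most $(1+1/\varepsilon)(R+2)$ rounds are therefore withheld from the learner. The remaining rounds form a prefix of its stand-alone run, and each withheld round costs at most $F$. ∎

**Lemma 2.** *`Barrier` is anytime fair whenever $\eta\le(1-2c)/\ln(1+K/c)$.*

*Proof.* Normalizing an optimal $\lambda$ gives a distribution on $\mathcal A$ whose marginals satisfy $z_i\le(1-2c)x_i$. In particular, $z_i\le1-2c$ and $\sum_iz_i\le K$.

The function $v_i$ is increasing, $v_i(0)=1$, and
$$v_i(D-1)=(1-z_i)v_i(D)-c.\tag{2}$$
Since $(1-z_i)^{-1/r_i}\ge e^\zeta=1+K/c$, we also have
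$$v_i(D+1/r_i)\ge v_i(D)/c+K/z_i\quad\text{whenever }v_i(D)>0.\tag{3}$$

Let $D_i=(n_i(t)+1)/r_i-t$ and $w_i=1/v_i(D_i)$. We show by induction on $t$ that all $w_i$ are positive and $\Phi=\sum_iw_i<1$. This gives $v_i(D_i)>1$, hence $D_i>0$, which is fairness at time $t$.

At $t=0$, inequality (3) gives $0<w_i<z_i/K$, so $\Phi<1$.

In the next round, the algorithm uses the weights $w_i'=1/v_i(D_i-1)$. By (2), they are positive and satisfy $w_i'-w_i=w_i'(z_i+cw_i)$. Let $W$ be the weight of the chosen action. Averaging over the distribution gives $W\ge\sum_ix_iw_i'$. Since every arm lies in an action, also $W\ge\max_iw_i'$. Therefore
$$\sum_iw_i'-\Phi\le(1-2c)W+c\Phi W\le(1-c)W.$$
By (3), pulling arm $i$ replaces $w_i'$ by a positive number at most $cw_i'$. The chosen action thus removes at least $(1-c)W$, and $\Phi$ does not increase. ∎

### 6.2 Above the Threshold

We first build hard instances of load 1 and then lower their load. In a *path instance*, the arms are the arcs of a directed acyclic graph, and the actions are its source–sink paths.

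Roth's theorem [14] states that for any $Q$ points in the unit square, some box anchored at the origin has a point count differing from $Q$ times its area by $\Omega(\sqrt{\log Q})$. Apply it to the points $((j_s-\frac12)/Q,(s-\frac12)/Q)$. Rounding a box to the grid changes its discrepancy by at most 1. We can therefore fix an even constant $Q$ such that every sequence $j_1,\dots,j_Q\in[Q]$ satisfies
$$\big|\#\{s\le t:j_s\le w\}-wt/Q\big|>2\quad\text{for some }w,t\in[Q].\tag{4}$$

The next lemma uses (4) to prevent two kinds of paths from exchanging destinations. Divide time into *frames* of $Q$ rounds.

**Lemma 3 (Lock).** *There are a constant $k$ and a fixed network with quotas and terminals $R^+,B^+,R^-,B^-$ with the following properties. Insert any acyclic network leading from $\{R^+,B^+\}$ to $\{R^-,B^-\}$.*

*(i) In every frame of an anytime-fair schedule, exactly $2k$ paths enter the inserted network. Of these, $k$ red paths go from $R^+$ to $R^-$, and $k$ blue paths go from $B^+$ to $B^-$.*

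*(ii) There is a frame pattern, beginning with a red round, that meets the lock's quotas for any choice of red and blue routes.*

*Proof.* The *out-comb* has source $a_Q$, arcs $a_{w+1}\to a_w$ of quota $w/Q$ for $1\le w<Q$, and a leaf arc of quota $1/Q$ leaving each $a_w$. The *in-comb* is a copy with all arcs reversed, ending at the sink. Every path will use one leaf of each comb.

Fairness forces each leaf to be used exactly once per frame. The comb quotas then hold if and only if, in each frame, both sequences of leaf indices are *good*, meaning
$$\#\{s\le t:j_s\le w\}\ge\lfloor wt/Q\rfloor\quad\text{for all }w,t.$$
Call a permutation $\tau$ of $[Q]$ *realizable* if some ordering $(j_s)$ of $[Q]$ makes both $(j_s)$ and $(\tau(j_s))$ good. The identity is realizable, using the increasing order. The reversal $j\mapsto Q+1-j$ is not, since it would bound every expression in (4) by 1.

Suppose $j<j'$ and $\tau(j)>\tau(j')$. *Uncrossing*, which exchanges these two values, preserves realizability. Indeed, assign the earlier of their two rounds to the pair $(j,\tau(j'))$. Then no prefix count decreases on either comb.

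Let $k$ be least such that some realizable $\tau$ satisfies $\tau(j)=Q+1-j$ for all $k<j\le Q-k$. Then $1\le k\le Q/2$. Color the first $k$ indices red and the last $k$ blue. We claim that every such $\tau$ preserves colors.

Suppose not. By uncrossing red-to-blue pairs with blue-to-red pairs, we can leave exactly one of each. Next, repeatedly uncross inverted pairs whose arguments share a color or whose values share a color. This preserves the number of pairs that change color, and it terminates because $\sum_jj\tau(j)$ increases. Both $\tau$ and $\tau^{-1}$ are now increasing on each color. Hence $\tau(k)=Q+1-k$ and $\tau(Q+1-k)=k$, contradicting the minimality of $k$.

Join each uncolored out-leaf $j$ to in-leaf $Q+1-j$. Let the red and blue out-leaves end at $R^+$ and $B^+$, and let the red and blue in-leaves start at $R^-$ and $B^-$. The claim gives (i).

For (ii), uncross until $\tau$ fixes every colored index. Exchanging the round of the pair $(1,1)$ with the first round keeps both sequences good. ∎

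A *counter program* has counters $0,\dots,d$ and a set of allowed moves $\Delta\in\{-1,0,1\}^{d+1}$, recognized by a Boolean circuit. Counter 0 starts at 1 and the others start at 0. A *run* is a sequence of allowed moves that keeps all counters nonnegative.

**Lemma 4 (Simulation).** *From a counter program and an integer $H$ in binary, one can construct in polynomial time a path instance, an epoch length $L$, and arcs $e_0,\dots,e_d$. Say that an epoch spells $\Delta$ if it uses each $e_p$ exactly $1+\Delta_p$ times. Then:*

*(i) The first $H$ epochs of any anytime-fair schedule spell a run.*

*(ii) Every infinite run that decrements counter 0 in its first move, and never changes it again, is spelled by an anytime-fair schedule.*

*All paths have at most $K_0$ arcs, for an absolute constant $K_0$. Only the quota of $e_0$ depends on $H$.*

*Proof.* **Formula.** The standard reduction to one-in-three satisfiability [15] gives constraints of the form "exactly one of these $s$ literals is true", with $s\in\{2,3\}$. Among the variables are $y_p,y_p'$, and the vectors $(y_p+y_p'-1)_p$ arising from solutions are exactly the allowed moves. By chaining copies of variables with two-literal constraints, we may assume that each variable occurs at most three times, and at most once per constraint.

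Replace each constraint by two *tests*: at least 1 of its literals is true, and at least $s-1$ of their negations are true. Number the tests.

**Network.** We insert the following into the lock, in the style of the two-commodity reduction of [6].

- Each occurrence of a literal in a test has its own *occurrence arc*.
- Each variable has an *entry arc* leaving $R^+$, followed by two branches to $R^-$, one for each of its literals. A branch starts with a connector and visits its literal's occurrence arcs in test order, with connectors between them.
- The positive branches of $y_p$ and $y_p'$ share their last arc, $e_p$.
- A test $C$ requiring at least $g$ of $s$ literals has $s-g$ parallel *entry arcs* $B^+\to C^+$ and $s-g$ parallel *exit arcs* $C^-\to B^-$. Connectors lead from $C^+$ to the tails of its occurrence arcs, and from their heads to $C^-$.

Pad with direct arcs $R^+\to R^-$ and $B^+\to B^-$ until each color has $kM$ entry arcs, for some integer $M$. A blue padding arc is also an exit arc. Put $L=QM$.

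Connectors have quota 0. The arc $e_0$ has quota $1/L-1/(HL^2)$. All other inserted arcs have quota $1/L$. The graph is acyclic and its paths have bounded length.

**Proof of (i).** Assume inductively that the entry, exit and occurrence arcs begin an epoch with no surplus. By Lemma 3, the epoch has $kM$ red and $kM$ blue paths. So every entry and exit arc is used exactly once.

A red path cannot leave its branch, because it would then end at $B^-$. The red paths therefore define a truth assignment, and they cover precisely the occurrence arcs of true literals.

A blue path entering at one test can exit only at the same test or a later one. Each test has equally many entries and exits, so every such path exits where it entered. It covers exactly one occurrence arc, which belongs to that test.

All $s$ occurrence arcs of a test must be covered, so at least $g$ of its literals are true. The two tests of a constraint together force that constraint, and both then hold with equality. Every occurrence arc is thus used exactly once, which completes the induction.

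The arc $e_p$ is used $y_p+y_p'$ times, so the epoch spells an allowed move. After $j$ epochs, with $1\le j\le H$, fairness demands $j$ uses of $e_p$ for $p\ge1$, and $j-1$ uses of $e_0$. These demands say exactly that the counters are nonnegative.

**Proof of (ii).** For each move, route the red paths according to a corresponding solution, and route the blue paths through the remaining occurrence arcs. Arcs of quota $1/L$ have deadlines only at the ends of epochs, and these are met.

During epoch $j$, the arc $e_0$ needs at most $j-1$ uses. For $j\ge2$, exactly one red path of the epoch uses $e_0$. Schedule that path first, as Lemma 3(ii) permits. ∎

**Lemma 5.** *For path instances of load 1 with at most $K_0$ arcs per path, schedulability is PSPACE-hard. The linear regret bound of Theorem 1(b) holds on one fixed such graph.*

*Proof.* **Complexity.** Given a circuit for a partial map $g$ on $\{0,1\}^n$, it is PSPACE-complete to decide whether $g$ can be iterated forever from $0^n$. This is non-halting for a space-bounded machine.

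Besides counter 0, use two banks of $2n$ counters. A string is stored in a bank by placing one token per position, in the counter for its bit value. One move takes the token from counter 0 and writes $0^n$ in the first bank. Every other move removes a string $\sigma$ from one bank and writes $g(\sigma)$ in the other.

A run of length $H=2^n+1$ repeats a string, so it exists if and only if the iteration is infinite. Lemma 4 now gives the reduction. The leaves force load at least 1. If the load exceeds 1, which linear programming detects, output a fixed unschedulable instance of load 1 instead: the two combs joined by the reversal.

**Regret.** Take five counters and the single-token moves
$$0\to1,\qquad0\to3,\qquad1\leftrightarrow2,\qquad3\leftrightarrow4.$$
Set $H=T$. Include variables $\xi_1,\xi_2$ in the formula that indicate moves of type $1\leftrightarrow2$ and $3\leftrightarrow4$, respectively. In environment $\theta\in\{1,2\}$, the first connector on the positive branch of $\xi_\theta$ pays 1, and all other arcs pay 0.

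The first epoch must spell $0\to1$ or $0\to3$. It therefore uses neither paying arc, and it has the same distribution in both environments. In one of them, the algorithm commits to the wrong cycle with probability at least $1/2$. Its expected reward there is at most $T/(2L)+L$. By Lemma 4(ii), an anytime-fair schedule earns at least $T/L-2$. The graph and $L$ are fixed, and the quotas have $O(\log T)$ bits. ∎

**Lemma 6 (Lowering the load).** *For an integer $h\ge4$, put $b=h^2$, $m=b(h+2)$ and $M=\lceil me^h\rceil$. Any instance of load at most 1 and action size at most $K_0$ can be transformed into one of load at most $1/(h-3)$ and action size at most $bM+K_0$, with the following property. Every anytime-fair schedule of the new instance executes exactly one old action per block of $b$ rounds. The resulting sequences are precisely the old anytime-fair schedules.*

*Proof.* A uniformly random $b$-subset of $[m]$ avoids a given $b$-subset with probability at least $(1-\frac1{h+1})^b\ge e^{-h}$. Since $2^m(1-e^{-h})^M<1$, there are $b$-subsets $J_1,\dots,J_M$ such that every set of size at most $b$ is disjoint from one of them.

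Divide the old quotas by $b$. Add arms $(p,j)\in[b]\times[M]$ of quota $1/b$, and let $P_p=\{p\}\times[M]$. The new actions are:

- $P_1\cup S$, for each old action $S$;
- $P_2,\dots,P_b$;
- $C_y=\{(p,j):y\in J_j\}$, for each $y\in[m]$.

Weight $1/b^2$ on every $C_y$ covers the new quotas. Total weight at most $1/b$ on the actions $P_1\cup S$ covers the old ones. The load is thus at most $(h+3)/h^2\le1/(h-3)$.

Suppose the new arms begin a block with no surplus, so each must be pulled in that block. The sets $C_y$ played in the block number at most $b$, so together they miss an arm of every $P_p$. An action of the first two kinds is therefore needed for each $p$. These actions fill the block and again leave no surplus. By induction, each block executes exactly one old action, and the quotas at the ends of blocks are the old fairness constraints.

Conversely, given an old anytime-fair schedule, play $P_1\cup S$ first in each block, followed by $P_2,\dots,P_b$. This meets all quotas. ∎

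**Proof of Theorem 1.** (a) Take $c=\varepsilon=1/\ln K$ and run `Barrier` on $(1+\varepsilon)r$. Lemma 2 applies because
$$\frac{(1+\varepsilon)\ln(1+K/c)}{1-2c}=\ln K+\ln\ln K+3+o(1).$$
Lemma 1 gives the stated bound.

For the last assertion, keep an upper confidence bound for each action. Sample from the distribution that is best for these bounds among those with marginals at least $r$. Its regret is controlled by the confidence widths of the actions played, which sum to $\tilde O(F\sqrt{|\mathcal A|T})$. Its violation is bounded by (1).

(b) Take $h=\lfloor\ln K-6\ln\ln K\rfloor$. For large $K$, we have $bM+K_0=O(K/\ln K)\le K$ and $h-3\ge\ln K-7\ln\ln K$. Apply Lemma 6 to the instances of Lemma 5. Their paths have bounded length and can be listed in polynomial time. This gives unschedulable instances and PSPACE-hardness. Giving the new arms reward zero preserves the regret argument, with $bL$ in place of $L$.

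For membership in PSPACE, guess the first $q$ actions one at a time, where $q$ is a common denominator. Store only the time and the pull counts, and apply Savitch's theorem. ∎

## 7 DISCUSSION AND APPLICATION TO STRUCTURED ACTION SETS

Lemma 1 applies to any class strictly below its capacity. Table 1 summarizes the classes treated here.

**Table 1: Capacity for anytime fairness.**

| Action sets | Capacity | At high load |
|---|---|---|
| Matroid bases, spanning trees | $1$ (by [11]) | Near-optimal regret even at load 1 |
| Acyclic paths, bipartite perfect matchings | In $[1/2,1)$ | PSPACE-complete and linear regret at load 1 |
| Arbitrary sets of size at most $K$ | $(1+o(1))/\ln K$ | PSPACE-complete and linear regret at load $(1+o(1))/\ln K$ |

**Remark 1.** A learner that ignores fairness can also be used. Sample from the normalized optimal $\lambda$ with probability $\eta$, and call the learner otherwise. The mixture is fair in expectation. By (1) and Lemma 1, the $(1-\eta)\beta$-regret guarantees of [13] then hold with fairness from round 1, at an additive cost of $O(F(1+1/\varepsilon)(N+\sqrt{KNT}))$.

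### 7.1 Matroids

Here we need no spare capacity. Arm rewards lie in $[0,1]$ and have means $\mu_i$. The reward of a set is their sum, and the rewards of the selected arms are observed.

**Theorem 2.** *Let $\mathcal A$ be the bases of a matroid of rank $K$, and let $\eta\le1$. There is an anytime-fair algorithm whose regret, for all $T\ge2$, is*
$$O\big(\sqrt{KNT\log(NT)}+N^2\log T\big).$$

The leading term is optimal up to the logarithm. Even for $r=0$, a product of $K$ bandits with $N/K\ge2$ arms each forces $\Omega(\sqrt{KNT})$.

By [11, Section 3], every rational point $r$ of a matroid polytope has a sequence of independent sets $I_t$ whose counts satisfy $|d_i(t)-r_it|<1$. (They prove this for the base polytope. The general case follows by adding $K$ free elements and truncating to rank $K$.) Fix such a sequence. We show that it can be steered toward any fair target at a cost independent of the duration.

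**Lemma 7.** *Let $x\ge r$ lie in the base polytope. For any $a$ and $L$, there are bases for rounds $a+1,\dots,a+L$ such that:*

*(i) their first $s$ rounds pull arm $i$ at least $d_i(a+s)-d_i(a)$ times, for all $i$ and $s\le L$;*

*(ii) their total counts $u$ satisfy $\sum_i(Lx_i-u_i)^+=\sum_i(u_i-Lx_i)^+\le3N$.*

*Proof.* A *job* has an arm and a deadline in $[L]$. A set of jobs is *feasible* if the jobs can be assigned to rounds, by their deadlines, so that each round receives distinct arms forming an independent set.

By the matroid union theorem [16, Chapter 42], the feasible sets form a matroid. A set is feasible if and only if each of its subsets $Z$ satisfies $|Z|\le\sum_s\operatorname{rank}(A_s)$, where $A_s$ is the set of arms having a job in $Z$ with deadline at least $s$.

Let $J$ contain a job $(i,s)$ for each $i\in I_{a+s}$. It is feasible. Delete the two earliest jobs of each arm, or all of them if there are fewer. At most $sr_i\le sx_i$ remaining jobs of arm $i$ have deadline at most $s$. Add new jobs of deadline $L$ until arm $i$ has $\lfloor Lx_i\rfloor$ jobs, and call the result $J^*$.

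Spread the $k$-th job of arm $i$ in $J^*$, in deadline order, uniformly over $((k-1)/x_i,k/x_i]$. This interval ends by the job's deadline. For $Z\subseteq J^*$, the mass of $Z$ in $(s-1,s]$ is at most $x(A_s)\le\operatorname{rank}(A_s)$. Summing over $s$ shows that $J^*$ is feasible.

Matroid augmentation gives a feasible $J'$ with $J\subseteq J'\subseteq J\cup J^*$ and $|J'|\ge|J^*|$. Hence $|J^*\setminus J'|\le|J\setminus J^*|\le2N$. Schedule $J'$ and extend each round to a base. Containing $J$ gives (i). The floors lose at most $N$ more pulls, and both $u$ and $Lx$ sum to $LK$, which gives (ii). ∎

**Proof of Theorem 2.** The algorithm works in batches. Suppose batch $j$ starts after $a$ rounds, with counts $n_i$. Put $\rho_i=\sqrt{2\ln(N(a+2))/n_i}$ and $U_i=\min(1,\hat\mu_i+\rho_i)$, with $U_i=1$ if $n_i=0$. Choose $x\ge r$ in the base polytope to maximize $\langle U,x\rangle$. Apply Lemma 7 with
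$$L=\min\Big\{\lceil jN/K\rceil,\ \min_{i:x_i>0}\big\lceil(n_i+3N+1)/x_i\big\rceil\Big\}.$$
Part (i) gives $n_i(t)\ge d_i(t)\ge\lfloor r_it\rfloor$ for all $t$.

*Number of batches.* At most $\sqrt{2KT/N}$ completed batches attain the first term of the minimum. In every other completed batch, some $n_i+1$ at least doubles, by part (ii). The number of completed batches is therefore $B=O(\sqrt{KT/N}+N\log T)$. The unfinished batch costs at most $(B+2)N$.

*Confidence failures.* By Hoeffding's inequality, some bound $|\hat\mu_i-\mu_i|\le\rho_i$ fails at time $a$ with probability at most $2Na(N(a+2))^{-4}$. A batch starting then costs at most $(a+2)N$. These events contribute $O(1)$ in total.

*Other batches.* Optimism and part (ii) give
$$L\,\mathrm{OPT}_r\le\langle U,u\rangle+3N\le\langle\mu,u\rangle+\sum_iu_i\min(1,2\rho_i)+3N.$$
Also, $u_i\le n_i+8N$. Batches starting with $n_i<8N$ therefore contain at most $24N$ pulls of arm $i$ altogether. In the remaining batches $u_i\le2n_i$, so the terms $u_i/\sqrt{n_i}$ sum to $O(\sqrt{n_i(T)})$.

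Summing over arms and using $\sum_in_i(T)=KT$ bounds the regret by $O(\sqrt{KNT\log(NT)}+N^2+NB)$. ∎

### 7.2 Paths and Assignments

**Theorem 3.** *For paths in acyclic graphs, and for perfect matchings in bipartite graphs:*

*(a) Every instance of load at most $1/2$ is schedulable. Thus Lemma 1 applies whenever $(1+\varepsilon)\eta\le1/2$.*

*(b) Some instance of load $1-1/Q$ is unschedulable.*

*(c) At load 1, schedulability is PSPACE-complete, and the minimax regret against the best anytime-fair schedule is $\Omega(T)$ on a fixed graph.*

*Proof.* (a) In both cases the actions are the integer points of a polytope $P=\{x\ge0:Gx=g\}$, with $G$ totally unimodular and $g$ integral. We use the classical rounding and decomposition argument for such systems [3].

Choose $x\in P$ with $x\ge2r$, and choose $k$ with $2^k\ge q$. Round $2^kx$ coordinatewise to an integer point $y_k\in2^kP$. Successively round $y_j/2$ to an integer point $y_{j-1}\in2^{j-1}P$. Then $y_j\ge\lfloor2^jx\rfloor$ for every $j$.

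Each difference $y_j-y_{j-1}$ is an integer point of $2^{j-1}P$, and repeated halving splits it into $2^{j-1}$ actions. Play $y_0$ and then these differences in order. For $2^j\le t<2^{j+1}$ and $t\le q$,
$$n(t)\ge\lfloor2^jx\rfloor\ge\lfloor tr\rfloor.$$
Repeat the first $q$ rounds.

(b) Join the two combs by the reversal and multiply all quotas by $1-1/Q$. In the first $Q$ rounds, fairness would keep both $\#\{s\le t:j_s\le w\}$ and its complement less than 2 below their proportional shares. This contradicts (4).

(c) For paths, this follows from Lemma 5 and the membership argument in Theorem 1.

To transfer (b) and (c) to matchings, create a left copy of each non-sink vertex and a right copy of each non-source vertex. Each arc joins the left copy of its tail to the right copy of its head. Join the two copies of each internal vertex by an edge with zero quota and zero reward. Since the graph is acyclic, perfect matchings correspond bijectively to source–sink paths. ∎

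## 8 CONCLUSION AND FUTURE WORK

For actions of size at most $K$, the existence, computation and learning of anytime-fair schedules all change at the same asymptotic load, $1/\ln K$. Matroids avoid this transition. Paths and assignments support exact fairness throughout the half-load regime of [13], but not up to full load.

Three questions remain. We have not determined the exact capacity of paths within $[1/2,1)$. The second-order term of the general threshold is also open. Finally, Theorem 2 inherits a pseudo-polynomial computation from [11], and it would be useful to make it polynomial in the bit length of the quotas.
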